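# An Elementary Stability Analysis of the Two-Flow BBR/CUBIC Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When BBR and CUBIC share a bottleneck, their sending rates often oscillate. Scherrer, Perrig, and Schmid explain this behavior with a model of one BBRv1 flow and one CUBIC flow at a full buffer, without feedback delay. Between two round-trip-time probes, the fluid dynamics have a unique equilibrium, which is locally asymptotically stable. Across probes, the CUBIC window is modeled as moving toward that equilibrium without overshoot. This discrete process has a unique fixed point, which is unstable if the update function has slope below $-1$ around it. However, the proofs are long, involving a case analysis of polynomials of degree seven and a computer-assisted center-manifold reduction.

We give short, self-contained proofs of these results. One monotone function yields both equilibria, and the maximum of three simple terms is a Lyapunov function. No Jacobian, invariant manifold, or Taylor coefficient is computed. The argument also covers equilibria at which the BBR bandwidth estimate rests on its lower bound, where the original linearization does not apply.

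## 1. Introduction

The congestion-control algorithms BBR [2] and CUBIC [3] frequently meet at the same bottleneck, and experiments show that their bandwidth shares can then swing back and forth [4]. Scherrer, Perrig, and Schmid [1] have turned this observation into a mathematical condition for oscillation, for one flow of each kind and without feedback delay.

Their analysis has two time scales. The *short-term dynamics* are differential equations that hold while BBR keeps its estimate of the minimum round-trip time (RTT) fixed. The *long-term dynamics* are a discrete process with one step per renewal of that estimate. The main result [1, Theorem 3] states that this process has a unique equilibrium, which is unstable if the update function falls steeply enough. Most of the work lies in the two theorems on which it builds: the short-term equilibrium is unique [1, Theorem 1] and locally asymptotically stable [1, Theorem 2].

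In this work, we prove all three theorems from the definition of the model, keeping their numbering. We make the following contributions:

**One equation for both equilibria.** If BBR has adapted to the CUBIC window, then a larger window never means less loss. This observation gives existence and uniqueness of the equilibria on both time scales (§4).

**Stability without a center manifold.** We measure the distance from the short-term equilibrium by three residuals. Near the equilibrium, whichever residual is largest, after scaling, must be shrinking. This proves local asymptotic stability for every probing strength (§5.2).

**Oscillation condition.** We derive the instability theorem for every update function that moves the window toward its short-term equilibrium without overshoot (§5.3). This is the class of functions used in [1].

Our statements correct the original ones in two details: a coefficient in the equilibrium formula (§5.1), and an exception for trajectories that land exactly on the unstable equilibrium (§5.4).

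## 2. Background

We recall the features of the two algorithms that enter the model.

### 2.1. BBRv1

A BBR flow keeps a bandwidth estimate $x$, which never drops below a *floor* $\chi>0$, and a minimum-RTT estimate $\tau^{\min}$. It sends at rate $\alpha x$ while probing for bandwidth, and at rate $\beta x$ otherwise. If its current RTT is $\tau_{\mathrm B}$, then

$$
\alpha=\min\{5/4,\ 2\tau^{\min}/\tau_{\mathrm B}\},\qquad \beta=\min\{1,\alpha\}. \tag{1}
$$

The coefficient $\alpha$ is the *probing strength*. Every ten seconds, an *RTT-probing step* renews $\tau^{\min}$ and therefore $\alpha$.

### 2.2. CUBIC

A CUBIC flow records its window $m$ at the last loss and the time $s$ since that loss. Its current window is

$$
w=m+c\,\bigl(s-K(m)\bigr)^3,\qquad K(m)=\sqrt[3]{bm/c}, \tag{2}
$$

where $0<b<1$ and $c>0$. For $m>0$ and $s\ge0$, we have $w\ge(1-b)m>0$. In [1], $x$ and $m$ are written $x^{\mathrm{btl}}$ and $w^{\max}$.

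## 3. Motivation

Two features make the joint dynamics awkward to analyze.

First, the cube in (2) gives the linearization a zero eigenvalue [6]. The proof in [1, Appendix C] therefore computes the Jacobian and its eigenvectors, passes to a center manifold, and expands the reduced equation to third order by computer algebra. A further case analysis determines the sign of the leading coefficient.

Second, the floor makes the dynamics nonsmooth. For small $\alpha$, the equilibrium has $x=\chi$, and only the floor keeps $x$ from falling further. The smooth vector field expanded in [1] does not vanish at such a point, so the center-manifold theorem does not apply to it there.

Our proof uses the cube only as an estimate: it makes $m$ move slowly. Apart from that, it needs just monotonicity and Lipschitz continuity, both of which survive the floor.

## 4. Fluid-Model Equilibrium

In this section, we state the short-term dynamics of [1] and reduce their equilibrium conditions to one monotone equation.

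### 4.1. Model Equations

The two flows share a link of capacity $C>\chi$. As in the stability analysis of [1], the buffer is full, so the CUBIC flow has a constant RTT $\tau$. This excludes no equilibrium, because an equilibrium needs loss and loss needs a full buffer. The link load and the rate at which CUBIC loses packets are

$$
y=\beta x+\frac w\tau,\qquad \lambda=\lambda(x,w)=\frac w\tau\,\max\Bigl\{0,\ 1-\frac Cy\Bigr\}. \tag{3}
$$

For fixed $\alpha>0$, the state $\sigma=(x,m,s)\in[\chi,\infty)\times(0,\infty)\times[0,\infty)$ evolves by

$$
\dot m=(w-m)\,\lambda, \tag{DE1}
$$

$$
\dot s=1-s\lambda, \tag{DE2}
$$

$$
\dot x=\alpha x\,\min\Bigl\{1,\ \frac{C}{\alpha x+w/\tau}\Bigr\}-x. \tag{DE3}
$$

At $x=\chi$, a negative right-hand side of (DE3) is replaced by $0$.

Solutions are absolutely continuous and satisfy the equations at almost every time. A Lipschitz vector field projected on a nonempty closed convex set has a unique such solution from every initial point [9]. Our field is locally Lipschitz, so solutions exist and continue as long as they stay in a compact set of states.

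If $\lambda>0$, then $\alpha x+w/\tau\ge y>C$, and the right-hand side of (DE3) equals

$$
a\cdot\Bigl(C-\frac{w}{\alpha\tau}-x\Bigr),\qquad\text{where } a=\frac{\alpha x}{\alpha x+w/\tau}>0. \tag{4}
$$

### 4.2. Equilibrium Conditions

For a window $w\ge0$, define

$$
X_\alpha(w)=\max\Bigl\{\chi,\ C-\frac{w}{\alpha\tau}\Bigr\},\qquad
\Lambda_\alpha(w)=\lambda\bigl(X_\alpha(w),w\bigr),\qquad
H_\alpha(w)=K(w)\,\Lambda_\alpha(w).
$$

Thus $X_\alpha(w)$ is the estimate toward which (4) drives BBR, and $\Lambda_\alpha(w)$ is the loss that CUBIC experiences at that estimate.

**Lemma 1. Equilibrium Equation.** *A state is an equilibrium if and only if $x=X_\alpha(m)$, $s=K(m)$, and $H_\alpha(m)=1$.*

*Proof.* The equation $\dot s=0$ means $s\lambda=1$, which forces $\lambda>0$. Given $\lambda>0$, the equation $\dot m=0$ means $w=m$, that is, $s=K(m)$. By (4) and the floor rule, $\dot x=0$ then means $x=X_\alpha(m)$. With these values, $s\lambda=H_\alpha(m)$. Conversely, the three conditions give $s\lambda=1$, and the same equivalences apply. ∎

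### 4.3. Monotonicity

The next lemma allows the probing strength to depend on the window, so that it serves both time scales.

**Lemma 2. Monotone Loss.** *The function $\Lambda_\alpha(w)$ is continuous, and nondecreasing in both $w$ and $\alpha$. If $A:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing, then $H_{A(w)}(w)-1$ has exactly one zero. It is negative before this zero and positive after it.*

*Proof.* The load at $x=X_\alpha(w)$ is

$$
\beta X_\alpha(w)+\frac w\tau=\max\Bigl\{\beta\chi+\frac w\tau,\ \ \beta C+\Bigl(1-\frac\beta\alpha\Bigr)\frac w\tau\Bigr\}. \tag{5}
$$

The left side is continuous and nondecreasing in $\alpha$. The right side is nondecreasing in $w$, because $\beta\le\alpha$. By (3), the first claim follows.

The load is at least $w/\tau$, so $\Lambda_{A(w)}(w)\to\infty$ as $w\to\infty$. Since $K$ increases strictly from $K(0)=0$, the product $H_{A(w)}(w)$ rises continuously from $0$ to $\infty$, and strictly wherever it is positive. ∎

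## 5. Conditions for Oscillation

We first locate the equilibrium for fixed $\alpha$ (§5.1) and prove its local stability (§5.2). We then let $\alpha$ change at the RTT-probing steps (§5.3).

### 5.1. Short-Term Equilibria

**Theorem 1. Uniqueness for Fixed Probing Strength.** *For every $\alpha>0$, the system (DE1)–(DE3) has exactly one equilibrium $\tilde\sigma(\alpha)=(\tilde x,\tilde w,\tilde s)$, and $\tilde w$ is nonincreasing in $\alpha$. Let $\hat\alpha>1$ be the unique positive solution of*

$$
\frac{\hat\alpha^4(\hat\alpha-1)^3}{\bigl(\chi+\hat\alpha(C-\chi)\bigr)^3}=\frac{c}{b\tau(C-\chi)^7}. \tag{6}
$$

*Then $\tilde w=c\tilde s^3/b$, and the following holds.*

1. *If $\alpha\ge\hat\alpha$, then $\tilde x=C-\tilde w/(\alpha\tau)$, and $\tilde s$ is the unique positive root of*
$$
S_1(s)=\frac{(\alpha-1)c^2}{\alpha b\tau}s^7-\frac{(\alpha-1)c}{\alpha}s^3-bC\tau.
$$
2. *If $\alpha<\hat\alpha$, then $\tilde x=\chi$, and $\tilde s$ is the unique positive root of*
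$$
S_2(s)=\frac{c^2}{b\tau}s^7-c(C-\beta\chi)s^4-cs^3-\beta b\tau\chi.
$$

*Proof Sketch.* Existence and uniqueness are Lemmas 1 and 2 with constant $A$. The two polynomials come from the two branches of (5). Appendix A carries out the substitution. ∎

In [1], $S_2$ has $\alpha$ in place of $\beta$. The two agree for $\alpha\le1$. For $1<\alpha<\hat\alpha$, BBR contributes the load $\chi$ rather than $\alpha\chi$, so $\beta$ is the correct coefficient.

### 5.2. Stability of Short-Term Equilibria

**Theorem 2. Local Stability for Fixed Probing Strength.** *For every $\alpha>0$, the equilibrium $\tilde\sigma(\alpha)$ of (DE1)–(DE3) is locally asymptotically stable. Solutions that start sufficiently close to it satisfy $\|\sigma(t)-\tilde\sigma(\alpha)\|=O(t^{-1/2})$.*

*Proof Sketch.* Put $T=1/\Lambda_\alpha$. Since $m$ moves slowly, $x$ approaches $X_\alpha(m)$. Once $x$ is close, $s$ approaches $T(m)$. Once $s$ is close, $m$ moves so as to close the gap $K(m)-T(m)$, which is increasing in $m$ by Lemma 2. These three statements are the three cases in the proof that

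$$
V=\max\Bigl\{\,|x-X_\alpha(m)|,\ \ 4\bigl(s-T(m)\bigr)^2,\ \ \bigl(K(m)-T(m)\bigr)^2\Bigr\}
$$

decreases. Appendix B gives the full proof. ∎

### 5.3. Long-Term Dynamics

During an RTT-probing step, CUBIC packets remain in the buffer and inflate $\tau^{\min}$. In the model of [1], a window $w$ at this step produces the probing strength

$$
\alpha^{\leftarrow}(w)=\min\Bigl\{\frac54,\ \frac{2}{\tau_{\mathrm B}}\Bigl(\tau^{\mathrm p}_{\mathrm B}+\frac1C\bigl[\,4+(1-b)w-\tau^{\mathrm p}_\ell C\,\bigr]_0^{B}\Bigr)\Bigr\}.
$$

Here $B$ is the buffer size and $[\cdot]_0^B$ truncates to $[0,B]$. The constants $\tau^{\mathrm p}_{\mathrm B}>0$ and $\tau^{\mathrm p}_\ell$ are the propagation delays of the BBR path and of the link, and $\tau_{\mathrm B}=\tau^{\mathrm p}_{\mathrm B}+B/C$. We only need that $\alpha^{\leftarrow}$ is positive, Lipschitz, and nondecreasing.

Complete convergence before the next step would lead to the window $\tilde w^{\leftarrow}(w)=\tilde w(\alpha^{\leftarrow}(w))$. The long-term model allows the window to cover any positive fraction of the way [1, §5.4 and Appendix D.1]:

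$$
w_{n+1}=w^{\leftarrow}(w_n),\qquad w^{\leftarrow}(w)=w+\theta(w)\bigl(\tilde w^{\leftarrow}(w)-w\bigr),\qquad 0<\theta(w)\le1. \tag{7}
$$

The function $\theta$ is otherwise arbitrary.

**Theorem 3. Long-Term Instability.** *Every update function $w^{\leftarrow}$ of the form (7) has exactly one fixed point $\overline w$, which does not depend on $\theta$. Suppose that*

$$
\frac{d w^{\leftarrow}}{dw}<-1\quad\text{on an interval }\Omega=[\omega_0,\omega_1]\text{ with }\omega_0<\overline w<\omega_1. \tag{8}
$$

*Then the following holds.*

1. *The equilibrium $\overline w$ is unstable: every trajectory that enters $\Omega\setminus\{\overline w\}$ later leaves $\Omega$.*
2. *No trajectory converges to $\overline w$, however close it starts, unless it equals $\overline w$ after finitely many steps.*
3. *If $w^{\leftarrow}$ is continuous, then trajectories that do not converge to $\overline w$ start arbitrarily close to $\overline w$.*

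*Proof Sketch.* The fixed points are the solutions of $H_{\alpha^{\leftarrow}(w)}(w)=1$, so Lemma 2 applies with $A=\alpha^{\leftarrow}$. Under (8), each step inside $\Omega\setminus\{\overline w\}$ increases the distance from $\overline w$. Appendix C gives the full proof. ∎

### 5.4. Scope of the Condition

*Exact landing.* The exception in part 2 is not mentioned in [1], but it is necessary. Since $\tilde w^{\leftarrow}$ is nonincreasing, (7) permits $w^{\leftarrow}(w)=\overline w$ for all $w\notin\Omega$, and then every trajectory lands on $\overline w$. If $w^{\leftarrow}$ is nonincreasing, as it is under complete convergence, then (8) makes $\overline w$ its own only preimage. In that case, only the constant trajectory converges to $\overline w$.

*The update rule.* In [1], property (7) is justified by appeal to short-term stability. However, local stability does not exclude overshoot, and the window alone does not determine the state. We therefore treat (7), which is the only specification of $w^{\leftarrow}$ used in the original proof, as the definition of the long-term model.

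*The slope condition.* Condition (8) is a hypothesis on that discrete model. In [1], it is evaluated numerically for $w^{\leftarrow}=\tilde w^{\leftarrow}$ and found to hold in many networks. It does not arise from simply integrating the fluid equations near $\overline\sigma=\tilde\sigma(\alpha^{\leftarrow}(\overline w))$.

To see this, start within $O(|\varepsilon|)$ of $\overline\sigma$, with window $\overline w+\varepsilon$ and strength $\alpha^{\leftarrow}(\overline w+\varepsilon)$. The right-hand sides are locally Lipschitz in $(\sigma,\alpha)$, and the floor never pushes two solutions apart. By Grönwall's inequality, the state stays within $O(|\varepsilon|)$ of $\overline\sigma$ for ten seconds. By (2) and (DE1), the window changes by only $O(|\varepsilon|^3)$ in that time. An update function obtained in this way has slope $+1$ at $\overline w$.

## 6. Related Work

*Closest work.* The joint model and the three theorems are due to Scherrer, Perrig, and Schmid [1], and we know of no other proof of them. The inequality $\beta\le\alpha$, which drives Lemma 2, also appears at the end of their center-manifold computation.

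The CUBIC equations come from Vardoyan, Hollot, and Towsley [6], who noticed that linearization fails and turned to Lyapunov's direct method. For CUBIC alone, they prove local stability and convergence bounds with a quadratic-plus-quartic function and third-order Taylor expansions. Their analysis includes feedback delay, which ours does not.

*Models of BBR.* The BBR equation comes from Scherrer, Legner, Perrig, and Schmid [5]. Ware et al. [7] and Mishra et al. [8] describe the competition with loss-based flows in steady state. Sarpkaya et al. [10] compare steady-state and fluid models with experiments.

*Proof techniques.* Our tools are classical. Measuring fast variables from their quasi-steady values is the usual first step in singular perturbation theory [11]. Lyapunov functions built as maxima of rescaled components come from small-gain theory [12, 13]. Part 1 of Theorem 3 is the textbook argument for a repelling fixed point, a version of which is used in [1]. Part 3 adapts the standard proof that an attracting fixed point of a continuous map of the line is stable; see Sedaghat [14]. What we add is the reduction to Lemma 2 and the choice of $V$.

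## 7. Conclusion

The stability analysis of the two-flow BBR/CUBIC model rests on two facts. Adaptation by BBR never reverses the effect of the CUBIC window on loss, and the recorded maximum window moves at third order near equilibrium. The first fact makes the equilibria unique, and the two together give local short-term stability, including at the floor. Instability of the discrete process under the slope condition then follows from the mean value theorem.

Regions of attraction, feedback delay, and larger numbers of flows are not treated here. It would also be useful to derive a discrete update function from a fluid model that includes the RTT-probing step itself.

## References

[1] S. Scherrer, A. Perrig, and S. Schmid. A control-theoretic perspective on BBR/CUBIC congestion-control competition. arXiv:2510.22773, 2025.

[2] N. Cardwell, Y. Cheng, C. S. Gunn, S. Hassas Yeganeh, and V. Jacobson. BBR: Congestion-based congestion control. *Communications of the ACM*, 60(2):58–66, 2017.

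[3] S. Ha, I. Rhee, and L. Xu. CUBIC: A new TCP-friendly high-speed TCP variant. *ACM SIGOPS Operating Systems Review*, 42(5):64–74, 2008.

[4] D. Scholz, B. Jaeger, L. Schwaighofer, D. Raumer, F. Geyer, and G. Carle. Towards a deeper understanding of TCP BBR congestion control. In *IFIP Networking*, 2018.

[5] S. Scherrer, M. Legner, A. Perrig, and S. Schmid. Model-based insights on the performance, fairness, and stability of BBR. In *ACM IMC*, pages 519–537, 2022.

[6] G. Vardoyan, C. V. Hollot, and D. Towsley. Towards stability analysis of data transport mechanisms: A fluid model and its applications. *IEEE/ACM Transactions on Networking*, 29(4):1730–1744, 2021. See also arXiv:1801.02741.

[7] R. Ware, M. K. Mukerjee, S. Seshan, and J. Sherry. Modeling BBR's interactions with loss-based congestion control. In *ACM IMC*, pages 137–143, 2019.

[8] A. Mishra, W. H. Tiu, and B. Leong. Are we heading towards a BBR-dominant Internet? In *ACM IMC*, pages 538–550, 2022.

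[9] M.-G. Cojocaru and L. B. Jonker. Existence of solutions to projected differential equations in Hilbert spaces. *Proceedings of the AMS*, 132(1):183–193, 2004.

[10] F. B. Sarpkaya, A. Srivastava, F. Fund, and S. Panwar. BBR's sharing behavior with CUBIC and Reno. In *IFIP Networking*, 2025. arXiv:2505.07741.

[11] H. K. Khalil. *Nonlinear Systems*, 3rd edition, Chapter 11. Prentice Hall, 2002.

[12] Z.-P. Jiang, I. M. Y. Mareels, and Y. Wang. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. *Automatica*, 32(8):1211–1215, 1996.

[13] S. N. Dashkovskiy, B. S. Rüffer, and F. R. Wirth. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. *SIAM Journal on Control and Optimization*, 48(6):4089–4118, 2010.

[14] H. Sedaghat. The impossibility of unstable, globally attracting fixed points for continuous mappings of the line. *American Mathematical Monthly*, 104(4):356–358, 1997.

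## Appendix A. Proof of Theorem 1: Short-Term Equilibrium

By Lemmas 1 and 2 with $A\equiv\alpha$, there is exactly one equilibrium, given by

$$
H_\alpha(\tilde w)=1,\qquad \tilde x=X_\alpha(\tilde w),\qquad \tilde s=K(\tilde w).
$$

If $\alpha'>\alpha$, then $H_{\alpha'}(\tilde w(\alpha))\ge1$, so $\tilde w(\alpha')\le\tilde w(\alpha)$. It remains to derive the explicit formulas, which the other proofs do not use.

The two branches of $X_\alpha$ meet at $w^*=\alpha\tau(C-\chi)$. By Lemma 2, $\tilde w\le w^*$ if and only if $H_\alpha(w^*)\ge1$. For $\alpha\le1$, the load at $w^*$ is $\alpha C\le C$, so $H_\alpha(w^*)=0$. For $\alpha\ge1$, the load is $\chi+\alpha(C-\chi)$, so

$$
H_\alpha(w^*)^3=\frac{b\tau(C-\chi)^7}{c}\cdot\alpha^4\cdot\Bigl(\frac{\alpha-1}{\chi+\alpha(C-\chi)}\Bigr)^3.
$$

This expression increases strictly from $0$ to $\infty$ on $[1,\infty)$. Hence (6) has a unique positive solution $\hat\alpha>1$, and $\tilde w\le w^*$ if and only if $\alpha\ge\hat\alpha$. This gives both formulas for $\tilde x$.

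Put $r=\tilde w/\tau=c\tilde s^3/(b\tau)$. The equation $H_\alpha(\tilde w)=1$ reads $\tilde s r(1-C/y)=1$, or

$$
b\tau\bigl(\tilde s\,r\,(y-C)-y\bigr)=0.
$$

For $\alpha\ge\hat\alpha$, we have $y=C+(1-1/\alpha)r$, and the left side is $S_1(\tilde s)$. For $\alpha<\hat\alpha$, we have $y=\beta\chi+r$, and it is $S_2(\tilde s)$. In each case the coefficients change sign exactly once, so the positive root is unique by Descartes' rule of signs. ∎

## Appendix B. Proof of Theorem 2: Short-Term Stability

### B.1. The Lyapunov Function

We fix $\alpha$, omit it from the notation, and put $T=1/\Lambda$. Let $N$ be the set of states at distance at most $\rho$ from $\tilde\sigma$. Choose $\rho>0$ so small that $m$, $s$, $a$, $\lambda$, $\Lambda(m)$, and $K'(m)$ lie between positive constants on $N$.

On $N$, formula (4) applies, and $X(m)$, $K(m)$, and $T(m)$ are Lipschitz. The function $\lambda$ is Lipschitz on bounded subsets of $\{x\ge\chi,\ w\ge0\}$. All $O(\cdot)$ bounds below are uniform on $N$.

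Define

$$
e=x-X(m),\qquad d=s-T(m),\qquad g=K(m)-T(m),\qquad V=\max\{|e|,\ 4d^2,\ g^2\}.
$$

By Lemma 1, $V(\tilde\sigma)=0$. By Lemma 2, $T$ is nonincreasing. Therefore

$$
\text{all difference quotients of } m\mapsto g \text{ are at least } k:=\min_N K'(m)>0. \tag{B.1}
$$

In particular, $|m-\tilde w|\le|g|/k$. Since $x=X(m)+e$ and $s=T(m)+d$, it follows that

$$
\|\sigma-\tilde\sigma\|=O(V^{1/2}). \tag{B.2}
$$

### B.2. Decrease along Solutions

Along a solution in $N$, the functions $\sigma,e,d,g,V$ are Lipschitz in time. At almost every time, they are all differentiable and the model equations hold. Fix such a time.

Since $s-K(m)=d-g$, equations (2) and (DE1) give

$$
w-m=c(d-g)^3=O(V^{3/2}),\qquad \dot m=c\lambda\,(d-g)^3=O(V^{3/2}). \tag{B.3}
$$

Consequently, $\dot e=\dot x+O(V^{3/2})$ and $\dot d=\dot s+O(V^{3/2})$.

If $V=0$, then $V$ is at a minimum and $\dot V=0$. Otherwise, $\dot V$ equals the derivative of any term that attains the maximum, because $V$ minus that term is at a minimum. We consider the three terms in turn.

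*Case $V=|e|$.* By (B.3), expression (4) equals $a\bigl(C-m/(\alpha\tau)-x\bigr)+O(V^{3/2})$.

- If $e>0$, then $x>\chi$, so the floor is inactive. Moreover, $C-m/(\alpha\tau)-x\le-e$.
- If $e<0$, then $X(m)>x\ge\chi$, so $C-m/(\alpha\tau)-x=-e$. The floor can only raise $\dot x$.

For either sign,

$$
\dot V\le-aV+O(V^{3/2}).
$$

*Case $V=4d^2$.* We have $\lambda(x,w)=\Lambda(m)+O(|e|+|w-m|)=\Lambda(m)+O(V)$. Thus $\dot s=1-s\Lambda(m)+O(V)=-\Lambda(m)\,d+O(V)$, and

$$
\dot V=8d\dot d=-2\Lambda(m)\,V+O(V^{3/2}).
$$

*Case $V=g^2$.* Here $|d|\le|g|/2$. By (B.3), $\dot m$ has the sign of $-g$, and $|\dot m|\ge c\lambda|g|^3/8$. By (B.1),

$$
\dot V=2g\dot g\le-\tfrac14\,kc\lambda\,V^2.
$$

### B.3. Conclusion

The three cases give constants $\kappa,v_0>0$ such that $\dot V\le-\kappa V^2$ at almost every time at which $\sigma\in N$ and $V\le v_0$. By (B.2), we may decrease $v_0$ so that all such states lie within $\rho/2$ of $\tilde\sigma$.

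A solution that starts in $N$ with $V<v_0$ can then neither reach $V=v_0$ nor leave $N$. It therefore exists for all $t\ge0$ and satisfies

$$
V(t)\le\frac{V(0)}{1+\kappa V(0)\,t}.
$$

Since $V$ is continuous and vanishes at $\tilde\sigma$, this bound and (B.2) prove stability, convergence, and the rate $O(t^{-1/2})$. ∎

## Appendix C. Proof of Theorem 3: Long-Term Instability

### C.1. The Fixed Point

Write $f=w^{\leftarrow}$. By (7) and Appendix A,

$$
f(w)=w\iff \tilde w(\alpha^{\leftarrow}(w))=w\iff H_{\alpha^{\leftarrow}(w)}(w)=1.
$$

By Lemma 2 with $A=\alpha^{\leftarrow}$, the last equation has exactly one solution $\overline w$.

### C.2. Escape from the Neighborhood

By (8) and the mean value theorem,

$$
R(w):=\frac{|f(w)-\overline w|}{|w-\overline w|}>1\qquad\text{for } w\in\Omega\setminus\{\overline w\}.
$$

Suppose that a trajectory with $w_0\ne\overline w$ stays in $\Omega$ forever. Its distance from $\overline w$ increases, so it stays in the compact set $\{w\in\Omega:|w-\overline w|\ge|w_0-\overline w|\}$. On this set, the continuous function $R$ has a minimum greater than $1$. The distance therefore grows geometrically, which is impossible in $\Omega$. This proves part 1.

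A trajectory that converges to $\overline w$ stays in $\Omega$ from some step on. By part 1, it equals $\overline w$ from that step on. This proves part 2.

For part 3, let $J$ be the largest interval containing $\overline w$ from which all trajectories converge to $\overline w$, and let $h=f\circ f$. By continuity, $h(J)$ is also such an interval, so $h(J)\subseteq J$. The only fixed point of $h$ in $J$ is $\overline w$, and $h'(\overline w)>1$. By the intermediate value theorem, $h(w)>w$ for all $w\in J$ with $w>\overline w$. The iterates of such a point under $h$ would increase and could not converge to $\overline w$. Hence $J$ has no point above $\overline w$, which proves part 3. ∎
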